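# Regularity in the Bottleneck: A Cube-Root Tradeoff between Norm and Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot [1] proposed to expand the representation cost of depth $L$ ReLU networks in powers of $1/L$, in order to find the measure of regularity that accompanies their low-rank bias. He also proved a bottleneck structure for networks with an $O(L)$ neural tangent kernel (NTK). We show that a measure of regularity emerges when the norm and the NTK are constrained together.

Let $f$ be a non-affine smooth embedding of a convex body of $\mathbb R^k_+$ into $\mathbb R^k_+$, $k\ge2$, with constant Jacobian determinant. We prove that the least squared norm needed to represent $f$ with an NTK of size at most $S$ exceeds $kL+2\log|\det Jf|$ by a term of order exactly $S^{-1/3}$, for $CL\le S\le L^{3-\gamma}$. In particular, networks of minimal norm have an NTK of size at least $L^{3-o(1)}$. The coefficient of the new term bounds the bi-Lipschitz constant of the function and, up to linear maps, of every hidden representation, uniformly in depth and width. For $k=2$ we compute the infinite depth $\Gamma$-limit exactly. The network becomes a composition of coupling layers, penalized by a sum of square roots of weighted Barron norms.

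## 1 Introduction

The representation cost $R(f;L)$ is the least squared parameter norm of a depth $L$ network that computes $f$. It is the penalty that weight decay places on functions. For large depths it grows like $L$ times a notion of rank [2], which explains why deep networks favor low-dimensional features. A rank does not say how regular these features are.

To recover regularity, [1] proposed the expansion
$$R(f;L)=LR^{(0)}(f)+R^{(1)}(f)+L^{-1}R^{(2)}(f)+\dots$$
It showed that $R^{(1)}$ bounds the log-determinant of the Jacobian. For linear networks, $R^{(2)}$ also bounds the operator norm and forces the hidden representations to converge. No nonlinear analogue was found, and [1] gives a simple shear whose optimal representations diverge.

The bottleneck theorem for representations in [1] therefore assumes an $O(L)$ NTK, which is the condition for stability under a learning rate of order $1/L$. This leaves three questions. Is a small NTK compatible with a minimal norm? What regularity do the two enforce together? What does the network become at infinite depth?

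We answer these questions for embeddings with constant Jacobian determinant, a class that contains the smooth volume-preserving changes of coordinates of a $k$-dimensional representation. It is a natural test case because, as we will see, $R^{(0)}$ and $R^{(1)}$ cannot tell these maps apart from linear ones.

### 1.1 Contributions

Write $R(f;L,S)$ for the representation cost among networks whose NTK has size at most $S$. For every non-affine map in our class, Theorem 1 gives
$$R(f;L,S)-kL-2\log|\det Jf|\asymp S^{-1/3}.$$
With an $O(L)$ NTK, the correction after $R^{(1)}$ thus has order $L^{-1/3}$. Without the constraint, $R^{(2)}$ is infinite and norm minimizers violate the NTK assumption by a factor of at least $L^{2-o(1)}$.

The coefficient of this correction plays the role that [1] sought for $R^{(2)}$. It bounds the Lipschitz constants of the function and its inverse, and those of all hidden representations up to linear maps (Theorem 3). It also makes the representations converge along subsequences, to a path that moves only by jumps (Corollary 4).

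For $k=2$, the bottleneck dimension in both experiments of [1], we determine the limiting variational problem with its exact constant (Theorem 5).

### 1.2 Related Works

The large depth rank bias has been extended to ResNets [3, 5], and the function spaces induced by weight decay are developed in [4]. For leaky ResNets, Jacot and Kaiser [3] describe slow phases separated by jumps, assuming bounds on the path length and on the backward pass. Thorpe and van Gennip [6] obtain $\Gamma$-limits for ResNets, whose architecture already discretizes a flow. Here there are no skip connections, and compactness has to be derived.

Sharpness constraints model large learning rates [11], and the trace of the Hessian describes the bias of SGD with label noise [12]. In deep linear networks the minimal sharpness has order $L$, and balanced solutions attain this order [8, 9]. Theorem 1 shows that nonlinearity puts small norm and flatness in conflict. For shallow univariate networks, weight decay penalizes the total variation of the derivative [7], and stability bounds a weighted version of it [10].

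Two ideas come directly from [1]: the telescoping of log-determinants in its Theorem 6, and the squeezing of a coordinate to make a shear cheap in its Appendix D.1. Compositions of shears are additive coupling flows [13], and they are known to approximate volume-preserving flows [14]. We need a summable version of this fact, which we obtain by Moser's iteration [16]. Our lower bounds use Tyler's scatter functional [15] and a Cauchy–Schwarz argument in the style of Modica and Mortola [17].

## 2 Setup

We consider fully connected networks with the ReLU $\sigma$, input and output dimension $k\geq2$, and arbitrary hidden widths:
$$\alpha_0(x)=x,\qquad \tilde\alpha_\ell=W_\ell\alpha_{\ell-1}+b_\ell,\qquad \alpha_\ell=\sigma(\tilde\alpha_\ell)\ \ (\ell<L),\qquad f_\theta=\alpha_L=\tilde\alpha_L .$$
The norm is $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2+|b_\ell|^2$. The domain $\Omega\subset\mathbb R_+^k$ is compact and convex with non-empty interior, and $\mathbb E$ is the uniform average over $\Omega$. We write $s_i(T)$ for singular values and $\kappa(T)$ for the condition number.

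A neuron is *active* at $x$ if its pre-activation is positive. The diagonal $0/1$ matrix $D_\ell(x)$ records the active neurons, with $D_L=I$. An interior point of $\Omega$ is *regular* if all $D_\ell$ are constant near it. Almost every point is regular, and Jacobians of networks are evaluated at such points.

Let $G_\ell=W_LD_{L-1}\cdots W_{\ell+1}D_\ell$, with $G_L=I$. The derivative of $f_\theta$ in the weights is the operator $\mathcal J\dot W=\sum_\ell G_\ell\dot W_\ell\alpha_{\ell-1}$, with values in $L^2$ of the uniform distribution. The NTK is $\Theta=\mathcal J\mathcal J^*$. As in [1], its trace is
$$\operatorname{Tr}\Theta=\sum_{\ell=1}^L\tau_\ell,\qquad \tau_\ell=\mathbb E\,|\alpha_{\ell-1}|^2\|G_\ell\|_F^2 .$$

### 2.1 Representation Cost with Bounded NTK

We define
$$R(f;L,S)=\inf\ \liminf_{n\to\infty}\|\theta_n\|^2,$$
where the infimum is over sequences of depth $L$ networks with $\operatorname{Tr}\Theta\le S$ and $f_{\theta_n}\to f$ in $W^{1,\infty}(\Omega)$. Taking limits at fixed depth extends the cost to smooth functions, following Appendix D.2 of [1].

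The *slack* of a network is
$$\mathcal E(\theta,x)=\|\theta\|^2-kL-2\log|\det Jf_\theta(x)|,\qquad \mathcal E(\theta)=\max_{x\text{ regular}}\mathcal E(\theta,x).$$
It is non-negative, which is the inequality behind the lower bound on $R^{(1)}$ in [1].

A *shear* is a map $z\mapsto z+\phi(u\cdot z)v$, where $u\perp v$ are unit vectors. We call $f:\Omega\to\mathbb R^k_+$ *admissible* if it extends to a smooth embedding of a neighborhood of $\Omega$ with constant Jacobian determinant, or if it is a finite composition of piecewise linear shears. The counterexample of [1] is of the second kind.

## 3 The Cube-Root Correction

**Theorem 1.** *Let $f$ be admissible and not affine, and let $\gamma\in(0,1)$. There are $c,C>0$ such that, for $L\ge C$ and $CL\le S\le L^{3-\gamma}$,*
$$cS^{-1/3}\le R(f;L,S)-kL-2\log|\det Jf|\le CS^{-1/3}.$$
*The same holds if the constraint is placed on $\|\Theta\|_{op}$, or if the NTK includes the derivatives in the biases. For compositions of piecewise linear shears, it also holds if $f_\theta=f$ is required exactly.*

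The exponent has a simple heuristic explanation. Squeezing one direction by a factor $M$ reduces the cost of a shear to $1/M$. Each squeezed layer adds about $M^2$ to the NTK, so the network can spend only $S/M^2$ layers near the peak. Changing $\log M$ by one in that many layers costs $M^2/S$. The sum $1/M+M^2/S$ is smallest for $M\asymp S^{1/3}$.

The proof must show that no network does better. It must also show that a general smooth map, which we factor into an unbounded number of shears, costs no more.

**Corollary 2.** *For $f$ and $\gamma$ as above and large $L$,*
$$c\,\frac{\log^2L}{L}\le R(f;L,\infty)-kL-2\log|\det Jf|\le L^{-1+o(1)} .$$
*Moreover, $R(f;L,L^{3-\gamma})>R(f;L,\infty)+1/L$, even if only $\|\Theta\|_{op}$ is constrained.*

Thus $R^{(2)}(f)=\infty$ for all these maps. Representations whose squared norm is within $1/L$ of the minimum have sharpness at least $L^{3-o(1)}$.

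### 3.1 Regularity Control

Theorem 1 singles out the product $\mathcal E(\theta)^3\|\Theta\|_{op}$. This product controls the regularity of the network, with no assumption of optimality or balancedness.

**Theorem 3.** *There is $\epsilon_0(k)>0$ with the following property. Let $1/L\le\epsilon\le\epsilon_0$ and suppose that*
$$\mathcal E(\theta)\le\epsilon,\qquad \epsilon^3\|\Theta\|_{op}\le\beta .$$
*Suppose also that $f_\theta(\Omega)$ contains a ball of radius $r$ and has diameter at most $1/r$. Then there are matrices $Q_\ell$ with $k$ orthonormal columns, invertible $k\times k$ matrices $T_\ell$, and maps $g_\ell:\Omega\to\mathbb R^k$ such that, for every layer $\ell$ and all regular $x,y$:*

1. *$\alpha_\ell(x)-\alpha_\ell(y)=(Q_\ell+O(\sqrt\epsilon))\,T_\ell\,(g_\ell(x)-g_\ell(y))$;*
2. *$g_\ell$ and $f_\theta$ are $C$-bi-Lipschitz, and $\kappa(T_\ell)\le C\sqrt\beta/\epsilon$;*
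3. *$\|Jf_\theta(x)-Jf_\theta(y)\|\le C\sqrt\beta$.*

*The constant $C$ depends only on $k,\Omega,r,\beta$, and is non-decreasing in $\beta$.*

This gives a sharp threshold for budgets $\epsilon\to0$ and $L\ll S\le L^{3-\gamma}$, among functions satisfying the size condition on the image.

- If $\epsilon^3S\to0$, only affine maps survive in the limit.
- If $\epsilon^3S$ stays bounded, the functions are uniformly bi-Lipschitz.
- If $\epsilon^3S\to\infty$, every admissible map is eventually available, by Theorem 1.

### 3.2 Representation Geodesics

**Corollary 4.** *In Theorem 3, suppose also that $\epsilon^3\operatorname{Tr}\Theta\le\beta$, and let $\eta\in[\sqrt\epsilon,1/2]$. There are at most $C/\eta$ intervals of layers, called transitions, of total length at most $C\eta^{-4}\epsilon^{-1}$, such that at every regular $x$*
$$\sum_{\ell\text{ outside the transitions}}|g_\ell(x)-g_{\ell-1}(x)|+\|Jg_\ell(x)-Jg_{\ell-1}(x)\|\le C\eta .$$
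*Each transition contains a layer with $\kappa(T_\ell)\ge\eta/\epsilon$.*

*Any sequence of such networks with $r,\beta$ fixed, $\epsilon\to0$ and $\epsilon L\to\infty$ has a subsequence along which $g_{\lfloor tL\rfloor}$ converges uniformly on $\Omega$ for every $t\in[0,1]$. The limiting path has bounded variation in $L^1$, and all of this variation comes from jumps.*

When $S\asymp L$, the nonlinear computation therefore takes place in $O_\eta(L^{1/3})$ layers, up to an error $O(\eta)$. The jumps of [3] pass through representations of higher dimension. Ours pass through representations that are almost of lower dimension.

## 4 The Infinite Depth Limit of Two-Dimensional Bottlenecks

Let $k=2$ and write $u^\perp$ for the rotation of $u$ by a right angle. A *coupling flow* $\pi$ consists of unit vectors $u_1,\dots,u_n$, an invertible affine map $A$, and functions
$$\phi_i(t)=(\text{affine})+\sum_jc_{ij}\sigma(t-t_{ij})$$
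with finitely many terms. It computes $f_\pi=A\circ F_n$, where
$$F_0=\mathrm{id},\qquad p_i=u_i\cdot F_{i-1},\qquad F_i=F_{i-1}+\phi_i(p_i)u_i^\perp .$$
For an absolutely continuous probability measure $\nu$ on $\Omega$, put $m_{ij}=\min\{\nu(p_i<t_{ij}),\nu(p_i>t_{ij})\}$ and
$$B_i(\nu)=\sum_j2m_{ij}(2-m_{ij})|c_{ij}|,\qquad q_i=\mathbb E\Big[(p_i-\min_\Omega p_i)^2\,\big|Jf_\pi(\nabla p_i)^\perp\big|^2\Big].$$
Here $B_i(\nu)$ is a weighted Barron norm of $\phi_i$, that is, a weighted total variation of $\phi_i'$. The factor $q_i$ measures the sensitivity of the output to the $i$-th shear. Define
$$\Lambda(\pi)=\sup_\nu\sum_{i=1}^nq_i^{1/4}B_i(\nu)^{1/2},\qquad \Lambda(f)=\inf\Big\{\liminf_m\Lambda(\pi_m):f_{\pi_m}\to f\text{ uniformly}\Big\}.$$

**Theorem 5.** *Let $f:\Omega\to(0,\infty)^2$ be continuous and injective. Let $S=S(L)$ satisfy $S/L\to\infty$ and $S\le L^{3-\gamma}$ for some $\gamma>0$.*

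1. *Every sequence of networks with depths $L\to\infty$, $\operatorname{Tr}\Theta\le S$ and $f_\theta\to f$ uniformly satisfies*
$$\liminf\ S^{1/3}\mathcal E(\theta)\ge3\,\Lambda(f)^{4/3}.$$
2. *If $\Lambda(f)<\infty$, there is such a sequence, defined for all large $L$, with $S^{1/3}\mathcal E(\theta)\to3\Lambda(f)^{4/3}$.*

In this variational sense, the expansion of the cost reads
$$2L+2\log|\det Jf|+3\,\Lambda(f)^{4/3}S^{-1/3}.$$
By Theorems 1 and 3, $\Lambda$ is finite on the admissible maps covered by Theorem 5, vanishes only on affine maps, and bounds the bi-Lipschitz constant for fixed $r$.

The square roots explain the jumps. Cutting a shear into $n$ equal parts multiplies its contribution by $\sqrt n$, so a few large steps are cheaper than a gradual deformation.

## 5 Conclusion

For maps of constant Jacobian determinant, regularity is controlled by the cube of the excess norm times the sharpness. This quantity gives the next correction to the representation cost and makes the hidden representations compact up to linear maps. In dimension two it leads to an explicit limiting model.

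Our results concern constrained norm minimization, and we do not analyze training dynamics. They do not cover varying determinants, or the first and last layers of a network whose input or output dimension exceeds $k$. The exact constant is proved for $k=2$, as a $\Gamma$-limit, and for the trace of the NTK of the weights.

## Appendix A: Networks with Small Slack

In this appendix $\mathcal E(\theta)\le\epsilon\le\epsilon_0(k)$, and constants depend only on $k$.

### A.1 Decomposition of the Slack

For regular $x$, let the columns of $Q_\ell(x)$ be an orthonormal basis of the $k$-dimensional image of $J\alpha_\ell(x)$, with $Q_0=Q_L=I$. Omitting $x$, define $A_\ell,T_\ell,\Pi_\ell,N_\ell$ by
$$D_\ell W_\ell Q_{\ell-1}=Q_\ell A_\ell,\quad T_\ell=A_\ell\cdots A_1,\quad \Pi_\ell=Q_\ell Q_\ell^T,\quad W_\ell=Q_\ell A_\ell Q_{\ell-1}^T+N_\ell .$$
Then $J\alpha_\ell=Q_\ell T_\ell$. Since $D_\ell Q_\ell=Q_\ell$, we have $Q_\ell A_\ell Q_{\ell-1}^T=\Pi_\ell W_\ell\Pi_{\ell-1}$, which is Frobenius-orthogonal to $N_\ell$. With $\varphi(A)=\|A\|_F^2-k-2\log|\det A|\ge0$, this gives
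$$\mathcal E(\theta,x)=\sum_\ell\varphi(A_\ell(x))+\|N_\ell(x)\|_F^2+|b_\ell|^2 .\tag{1}$$
In particular $N_\ell=O(\sqrt\epsilon)$, $s_i(A_\ell)=1+O(\sqrt\epsilon)$, and
$$\varphi(A_\ell)=(2+O(\sqrt\epsilon))\sum_i\log^2s_i(A_\ell).\tag{2}$$

Set $V_L=I$ and $V_{\ell-1}=A_\ell^{-1}V_\ell D_\ell W_\ell$. Backward induction gives $V_\ell Q_\ell=I$ and $V_{\ell-1}=Q_{\ell-1}^T+A_\ell^{-1}V_\ell D_\ell N_\ell$. Hence $\|V_\ell\|\le2$, and
$$V_\ell=Q_\ell^T+O(\sqrt\epsilon),\qquad G_\ell=T_LT_\ell^{-1}V_\ell D_\ell .\tag{3}$$

Fix a regular point $x_0$ whose distance to $\partial\Omega$ is at least half the inradius. From now on, $Q_\ell,A_\ell,T_\ell,\Pi_\ell,N_\ell,V_\ell,D_\ell$ without an argument are evaluated at $x_0$. Put
$$z_\ell(x)=V_\ell(\alpha_\ell(x)-\alpha_\ell(x_0)),\quad g_\ell=T_\ell^{-1}z_\ell,\quad \kappa_\ell=\kappa(T_\ell),\quad \delta_\ell=\varphi(A_\ell)^{1/2},\quad K=\sum_\ell\delta_\ell^2\le\epsilon .$$
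Thus $g_0=x-x_0$ and $f_\theta=f_\theta(x_0)+T_Lg_L$. With $n_\ell(x)=\alpha_\ell(x)-D_\ell\tilde\alpha_\ell(x)$, we have the exact recursion
$$z_\ell=A_\ell z_{\ell-1}+V_\ell n_\ell .\tag{4}$$

The *mass* of neuron $j$ in hidden layer $\ell$ is $\omega_j=|W_\ell^Te_j|^2+|W_{\ell+1}e_j|^2$. If it is inactive at $x$, its incoming and outgoing weights form a row of $N_\ell(x)$ and a column of $N_{\ell+1}(x)$. So the neurons inactive at any given regular point have total mass at most $2\epsilon$. Let $w_\ell(x)$ be the mass of the neurons of layer $\ell$ that are inactive at $x$ or at $x_0$. Then
$$\sum_\ell w_\ell(x)\le4\epsilon .\tag{5}$$

**Lemma 6.** *Let $\Delta$ denote the difference between the values at two regular points $x,y$.*

*(a) $\Delta\alpha_\ell=(Q_\ell+O(\sqrt\epsilon))\Delta z_\ell$.*

*(b) For every invertible $P$,*
$$|P\Delta g_\ell-P\Delta g_{\ell-1}|\le C\kappa(T_\ell P^{-1})\,(w_\ell(x)+w_\ell(y))\min\{|P\Delta g_\ell|,|P\Delta g_{\ell-1}|\}.$$

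*(c) Each $g_\ell$ is bi-Lipschitz on $\Omega$, and $\det Jg_\ell=1+O(\epsilon)$.*

*(d) $\Pi_\ell(x)=\Pi_\ell+O(\sqrt\epsilon)$, and $G_\ell(x)=H_\ell(x)(Q_\ell^T+O(\sqrt\epsilon))$, where $H_\ell=Jf_\theta\,(Jz_\ell)^{-1}$.*

*Proof.* We have $|\Delta n_{\ell,j}|\le|W_\ell^Te_j||\Delta\alpha_{\ell-1}|$, and $\Delta n_{\ell,j}=0$ if $j$ is active at $x_0$, $x$ and $y$. Also $|V_\ell e_j|\le C|W_{\ell+1}e_j|$. Assume inductively that $|\Delta\alpha_{\ell-1}|\le2|\Delta z_{\ell-1}|$. By (4),
$$|\Delta z_\ell-A_\ell\Delta z_{\ell-1}|\le C(w_\ell(x)+w_\ell(y))|\Delta z_{\ell-1}|.\tag{6}$$
So $|\Delta z_\ell|$ and $|\Delta z_{\ell-1}|$ are within a factor $2$ of each other. Moreover,
$$\Delta\alpha_\ell-Q_\ell\Delta z_\ell=(I-Q_\ell V_\ell)(D_\ell N_\ell\Delta\alpha_{\ell-1}+\Delta n_\ell)=O(\sqrt\epsilon\,|\Delta z_\ell|).$$
This proves (a) and closes the induction. Multiplying the vector in (6) by $PT_\ell^{-1}$ gives (b). The factor $2$ bound extends to $\Omega$ by continuity. Letting $y\to x$ gives $Jz_\ell=(A_\ell+O(w_\ell(x)))Jz_{\ell-1}$, and (5) then yields (c).

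By (a), the matrix $U=T_\ell(x)Jz_\ell(x)^{-1}$ satisfies $Q_\ell(x)U=Q_\ell+O(\sqrt\epsilon)$. It is therefore orthogonal up to $O(\sqrt\epsilon)$. This gives the claim on $\Pi_\ell(x)$, and (3) at $x$ gives the claim on $G_\ell(x)$. ∎

### A.2 The NTK of Neighboring Layers

**Lemma 7.** *Fix $\ell$ and let $I=\{1\le j\le L:|j-\ell|\le1/\epsilon\}$. Then $\sum_{j\in I}\tau_j\le C\|\Theta\|_{op}$. For each $j\in I$ there is $o_j\in\mathbb R^k$ with $\mathbb E|z_\ell-o_j|^2\|H_\ell\|^2\le C\tau_j$.*

*Proof.* For $|j-\ell|\le2/\epsilon$, (2) and Cauchy–Schwarz bound $T_jT_\ell^{-1}$ and its inverse by a constant. Lemma 6(b) with $P=T_\ell$, together with (5), gives $\Delta z_j=(T_jT_\ell^{-1}+O(\epsilon))\Delta z_\ell$.

Let $x_j$ minimize $|\alpha_{j-1}|$ on $\Omega$, and put $o_j=z_\ell(x_j)$. By Lemma 6 and continuity,
$$|z_\ell-o_j|\le C|\alpha_{j-1}-\alpha_{j-1}(x_j)|\le2C|\alpha_{j-1}|,$$
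$$\alpha_{j-1}=\alpha_{j-1}(x_j)+Q_{j-1}T_{j-1}T_\ell^{-1}(z_\ell-o_j)+O(\sqrt\epsilon\,|\alpha_{j-1}|),$$
$$G_j=H_\ell\,(T_\ell T_j^{-1}Q_j^T+O(\sqrt\epsilon)).$$
In particular $\|G_j\|_F\asymp\|H_\ell\|$, which proves the second claim.

Let $\mathcal J_I$ be the restriction of $\mathcal J$ to the layers in $I$, so that $\|\mathcal J_I\|_{HS}^2=\sum_{j\in I}\tau_j$. Dropping the error terms above changes $\mathcal J_I$ by at most $C\sqrt\epsilon\|\mathcal J_I\|_{HS}$ in Hilbert–Schmidt norm. The resulting operator takes values in the space of functions $H_\ell(x)(Bz_\ell(x)+b)$, which has dimension at most $k(k+1)$. Projecting onto this space gives
$$\|\mathcal J_I\|_{HS}^2\le k(k+1)\|\Theta\|_{op}+C\epsilon\|\mathcal J_I\|_{HS}^2 .$$
The last term can be absorbed on the left. ∎

## Appendix B: Regularity Control

### B.1 Proof of Theorem 3

Constants may now depend on $\Omega$ and $r$. Item 1 is Lemma 6(a).

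By Lemma 6(c), $f_\theta$ is injective and $\det Jf_\theta=(1+O(\epsilon))\det T_L$. Comparing volumes gives $|\det T_L|\asymp1$. Choose a smooth probability density $\psi$, compactly supported inside the given ball, with $\|\psi\|_{C^1}\le C$. Let $\nu$ be its pullback under $f_\theta$. For $|\det P|=1$, define Tyler's functional
$$\Phi_\ell(P)=\iint\log|P(g_\ell(x)-g_\ell(y))|\,d\nu(x)\,d\nu(y).$$

**Step 1: coercivity.** For $|\det P'|=1$ and independent $x,y\sim\nu$, the vector $Y=P'\Delta g_\ell$ has density at most $C$. So the mean of $\log_+|Y|$ is at most $\Phi_\ell(P')+C$. For a unit vector $u$ and $t\geq0$,
$$\Pr(|u\cdot Y|\le e^{-t})\le\Pr(|Y|\ge e^{t/k})+Ce^{-t/k}.$$
Integrate in $t$, taking for $u$ the top right singular vector of $PP'^{-1}$. This yields
$$\log\|PP'^{-1}\|\le\Phi_\ell(P)+k\Phi_\ell(P')+C.\tag{7}$$
Thus $\Phi_\ell$ has a minimizer $P_\ell$. Differentiating along $e^{tX}P_\ell$, for traceless $X$, shows that the unit vector in the direction of $P_\ell\Delta g_\ell$ has second moment matrix $I/k$.

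**Step 2: thin representations are sharp.** After an orthogonal change of $P_\ell$, the matrix $U=T_\ell P_\ell^{-1}$ has orthogonal columns of lengths $s_1\ge\dots\ge s_k$. Fix $o\in\mathbb R^k$ and put $\zeta=U^{-1}(z_\ell-o)$. By Step 1 and symmetry in $x,y$,
$$\frac1k\le2\iint\frac{(\zeta_1(x)-\zeta_1(y))^2}{|\zeta(x)-\zeta(y)|^2}\,\mathbf 1_{|\zeta_1(y)|\le|\zeta_1(x)|}\,d\nu(x)\,d\nu(y).$$
The law of $\zeta(x)$ has density at most $C\rho$, where $\rho=\psi\circ f_\theta\circ\zeta^{-1}$. By invariance of domain, $\rho$ extends by zero to a compactly supported Lipschitz function.

Fix $y$ and integrate along lines parallel to $e_k$. On almost every such line, $\rho\le\int|\partial_k\rho|\,d\zeta_k$. The indicator is constant on the line. Where it equals $1$, the integral of the fraction is at most $\pi|\zeta_1-\zeta_1(y)|\le2\pi|\zeta_1|$. Therefore
$$\frac1k\le C\int|\zeta_1||\partial_k\rho|\,d\zeta\le C\,\frac{s_k}{s_1}\,\mathbb E\big[|z_\ell-o|\,\|H_\ell\|\big],$$
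because $s_1|\zeta_1|\le|z_\ell-o|$ and $|\partial_k\rho|\le Cs_k\|H_\ell\|$. Apply Cauchy–Schwarz and Lemma 7. Since $|I|\ge\lfloor1/\epsilon\rfloor$, we obtain
$$\kappa(T_\ell P_\ell^{-1})^2\le C\min_{j\in I}\tau_j\le C\epsilon\|\Theta\|_{op}\le C\beta/\epsilon^2 .\tag{8}$$

**Step 3: the matrices $P_\ell$ are bounded.** From here on, constants may depend on an upper bound for $\beta$. Put $\bar w_\ell=\int w_\ell\,d\nu$, so that $\sum_\ell\bar w_\ell\le4\epsilon$. Lemma 6(b) gives
$$|\Phi_\ell(P)-\Phi_{\ell-1}(P)|\le C\kappa(T_\ell P^{-1})\bar w_\ell .\tag{9}$$
The diameter bound gives $\Phi_L(P_L)\le C$. By (8) and (9),
$$\Phi_{\ell-1}(P_{\ell-1})\le\Phi_{\ell-1}(P_\ell)\le\Phi_\ell(P_\ell)+C\bar w_\ell/\epsilon .$$
Hence $\Phi_\ell(P_\ell)\le C_1$ for all $\ell$.

Divide the layers into stages, going down from $L$. A stage starting at $m$ ends at the first $\ell<m$ with $\Phi_\ell(P_m)>C_1+1$, and the next stage starts there.

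Before the end of a stage, (7) bounds $P_mP_\ell^{-1}$ and its inverse. So $\kappa(T_\ell P_m^{-1})\le C/\epsilon$, and the next step changes $\Phi(P_m)$ by at most $C\bar w_\ell/\epsilon\le4C$. This has two consequences. First, (7) also bounds $P_mP_\ell^{-1}$ at the end of the stage. Second, each completed stage uses at least $\epsilon/C$ of the sum $\sum\bar w_\ell$, so the number of stages is bounded.

It follows that all $P_\ell P_0^{-1}$ are bounded. Since $g_0=x-x_0$, we have $\Phi_0(I)\le C$, and (7) bounds $P_0$. All $P_\ell$ are thus bounded, and so are their inverses, as $|\det P_\ell|=1$. Now (8) gives
$$\kappa_\ell\le C\sqrt\beta/\epsilon,\qquad \kappa_\ell^2\le C\tau_\ell\quad(\ell\geq1).\tag{10}$$

**Step 4: conclusion.** Iterate Lemma 6(b) with $P=I$, using (5) and (10). Each $g_\ell$ is $C$-bi-Lipschitz, and $\|Jg_\ell-I\|\le C\sqrt\beta$. In particular $g_\ell(\Omega)$ contains a ball of radius $1/C$ around $0$. The diameter bound then gives $\|T_L\|\le C$, and $|\det T_L|\asymp1$ gives $\|T_L^{-1}\|\le C$. Items 2 and 3 follow from $f_\theta=f_\theta(x_0)+T_Lg_L$. ∎

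### B.2 Proof of Corollary 4

By (2), $|\log\kappa_\ell-\log\kappa_{\ell-1}|\le\log\kappa(A_\ell)\le(1+O(\sqrt\epsilon))\delta_\ell$. With (10) and Cauchy–Schwarz, this gives
$$|\kappa_\ell-\kappa_{\ell-1}|\le(1+O(\sqrt\epsilon))\kappa_\ell\delta_\ell,\qquad \epsilon\sum_\ell\kappa_\ell\delta_\ell\le C\epsilon\sqrt{K\operatorname{Tr}\Theta}\le C.\tag{11}$$
Define a *transition* as a maximal interval of layers on which $\epsilon\kappa_\ell>\eta^2$, and whose height $M_i=\max\epsilon\kappa_\ell$ is at least $\eta$. By (11),
$$\sum_iM_i\le C,\tag{12}$$
so there are at most $C/\eta$ transitions. By (10), their total length is at most $\eta^{-4}\epsilon^2\sum\kappa_\ell^2\le C\eta^{-4}/\epsilon$. Outside them $\kappa_\ell<\eta/\epsilon$, so Lemma 6(b) and (5) give the displayed bound.

In the same way, $\sum_{\ell}\mathbb E|g_\ell-g_{\ell-1}|\le C$. The maps $g_\ell$ lie in a fixed compact subset of $C(\Omega)$, on which uniform and $L^1$ convergence agree. Helly's selection theorem gives the subsequence. For fixed $\eta$ the transitions have length $o(L)$, so the limiting path has variation at most $C\eta$ away from finitely many points. As $\eta$ is arbitrary, the continuous part of its variation vanishes. ∎

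## Appendix C: The Cube-Root Correction

### C.1 Summable Factorization into Shears

**Lemma 8.** *Let $f$ be a smooth embedding of a neighborhood of $\Omega$ with $\det Jf=1$, and let $\gamma'>0$. There is $C$ such that, for every $\epsilon\in(0,1)$, $f|_\Omega$ is a composition of maps of two kinds:*

- *at most $C\epsilon^{-\gamma'}$ shears, whose profiles satisfy $\sum_i\|\phi_i\|_{C^2}^{1/2}\le C$;*
- *at most $C$ maps $\mathrm{id}+X$, with $X$ periodic under a fixed lattice and $\|X\|_{C^{k+3}}\le\epsilon$.*

*Proof.* Let $U$ be a convex open neighborhood of $\Omega$ on which $f$ is an embedding, and fix $x_*\in U$. The maps $f(x_*)+t^{-1}(f(x_*+t(x-x_*))-f(x_*))$ join $f$ to an affine map of determinant one, which can in turn be joined to the identity. We obtain a smooth isotopy $f_t$ of volume-preserving embeddings of $U$.

Its velocity, contracted with the volume form, is a closed form on $f_t(U)$. By the Poincaré lemma on $U$, this form has a primitive that is smooth in $t$. Cut off the primitive outside a neighborhood of $f_t(\Omega)$, and extend it periodically with a large period. Then $f|_\Omega$ is the time-one map of a smooth periodic divergence-free field. Subdividing time, it suffices to treat a volume-preserving map $F=\mathrm{id}+X$ with $X$ periodic and as small as we like in a fixed $C^m$.

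Fix a large integer $b>4k+4$ and let $m=9b$. Suppose that, for a large $N$,
$$\|X\|_{C^0}\le N^{-b},\qquad\|X\|_{C^m}\le N^{2m/3}.\tag{13}$$
Interpolation gives $\|X\|_{C^j}\le CN^{j-b}$ for $j\le m$. Since $\det(I+JX)=1$, we have $|\operatorname{div}X|\le CN^{2-2b}$.

Keep the Fourier modes of $X$ with $|\xi|\le N$, and project each coefficient onto $\xi^\perp$. The resulting field $Y$ satisfies
$$\|X-Y\|_{C^0}\le CN^{k+2-2b}+CN^{k-m/3}.$$
It is a sum of at most $CN^k$ fields $Y_i$ of the form $a\cos(\xi\cdot x)$ or $a\sin(\xi\cdot x)$, with $a\perp\xi$ and $|a|\le CN^{-b}$. Each $\mathrm{id}+Y_i$ is a shear with inverse $\mathrm{id}-Y_i$. Let $G$ be their composition, and write $F\circ G^{-1}=\mathrm{id}+X'$.

If $\delta=\sum\|Z_i\|_{C^m}$ is small, a composition of the maps $\mathrm{id}+Z_i$ equals $\mathrm{id}+Z$ with $\|Z\|_{C^m}\le C\delta$ and $\|Z-\sum Z_i\|_{C^0}\le C\delta^2$. This follows from the chain rule by adding one factor at a time. Apply it to $F$ and the maps $\mathrm{id}-Y_i$ in the variable $Nx$, where $\delta\le CN^{k+1-b}$. In the original variable we get
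$$\|X'\|_{C^0}\le CN^{2k+1-2b}\le N^{-3b/2},\qquad\|X'\|_{C^m}\le N^m .$$
So $X'$ satisfies (13) with $N^{3/2}$ in place of $N$.

Iterate with $N_j=N_0^{(3/2)^j}$. The sum of square roots is at most $C\sum_jN_j^{k+1-b/2}<\infty$. Stop at the first $j$ with $CN_j^{k+3-b}\le\epsilon$. At most $C\epsilon^{-k/(b-k-3)}$ shears have then been used, which is at most $C\epsilon^{-\gamma'}$ for large $b$. ∎

### C.2 Building Blocks

We act on $k$ neurons holding $z=Tg(x)+c\ge0$ by two kinds of moves.

A *linear move* $z\mapsto Wz+b$ takes one layer and adds $\varphi(W)+|b|^2$ to $\mathcal E(\theta,x)$.

A *residual move* $z\mapsto z+b+\sum_jv_j\sigma(a_j\cdot z-t_j)$ takes two layers. The first holds a copy of $z$ and the extra neurons. If $\omega=\sum_j|a_j|^2+|v_j|^2$ is small, expanding the log-determinant shows that the move adds
$$\omega-2\sum_{j\text{ active}}a_j\cdot v_j+|b|^2+\sum_jt_j^2+O(\omega^2).\tag{14}$$

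A *ramp* with parameters $a,a_0>0$ raises a number $\kappa$ from $1$ to $M$. Each step increases $\log\kappa$ by $\delta=a\kappa+a_0$, except that the last step may be shorter. There are at most $1+a_0^{-1}\log M$ steps. Since $\kappa\delta$ is at most the increment of $\kappa$,
$$\sum\delta^2\le a(M-1)+a_0\log M,\qquad\sum\kappa^2\le(M-1)/a+2M^2 .\tag{15}$$

### C.3 Proof of Theorem 1

If $f_{\theta_n}\to f$ in $W^{1,\infty}$, then $\mathcal E(\theta_n)=\|\theta_n\|^2-kL-2\log|\det Jf|+o(1)$. We prove the lower bound for $\|\Theta\|_{op}$ without biases, and the upper bound for the trace with biases. This covers all the variants.

**Lower bound.** By degree theory, networks uniformly close to $f$ satisfy the size condition of Theorem 3 with a fixed $r$. Suppose the excess is less than $\epsilon=(\beta/S)^{1/3}$, with $\beta\le1$ fixed. For large $L$ we have $1/L\le\epsilon\le\epsilon_0$, so Theorem 3 bounds the oscillation of $Jf$ by $C\sqrt\beta$. As $f$ is not affine, this fails for small $\beta$.

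**Upper bound.** Write $f=A\circ f_0$, where $\det Jf_0=1$ and $A$ is a positive multiple of a permutation matrix. Let $\epsilon=C_0S^{-1/3}$, with $C_0\geq1$ chosen below. Factor $f_0$ by Lemma 8 with $\gamma'=\gamma/12$, and put $B_i=\|\phi_i\|_{C^2}$. All partial compositions have bounded displacement and bounded Lipschitz constant. Choose a ball around $0$ containing all intermediate images in its interior, and a vector $c$ that translates this ball into the open positive orthant.

On a bounded interval, piecewise linear interpolation expresses $\phi_i$ as a $W^{1,\infty}$ limit of sums $\sum_jc_j\sigma(t-t_j)$, with $\sum|c_j|\le CB_i$ and $|t_j|\le C$. The same applies to each Fourier mode of a remainder $X$, with total coefficient sum at most $C\epsilon$. We use these approximations in the residual moves. Their compositions converge to $f_0$ in $W^{1,\infty}$ as they are refined. For piecewise linear shears we use the given factors exactly, with the $B_i$ fixed constants.

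First translate by $c$ in $\lfloor L/4\rfloor$ equal steps. Then apply the factors in order. A remainder takes one residual move, of cost $O(\epsilon)$.

For the shear $z+\phi_i(u\cdot z)v$, hold $Tg+c$ with $T=I-(1-1/\kappa)vv^T$. This vector is positive because $\|T\|\le1$. Raise $\kappa$ to $M_i=1+\sqrt{B_i}/\epsilon$ by a ramp with $a=\epsilon^2$ and $a_0=\epsilon^{1+2\gamma'}$. Each step costs $O(\delta^2)$, including its bias. At the top, the shear has coefficients $c_j/M_i$. With incoming and outgoing weights of length $\sqrt{|c_j|/M_i}$, it costs $O(B_i/M_i)=O(\epsilon\sqrt{B_i})$. Then reverse the ramp.

In these layers the activations are bounded and $\|G_\ell\|_F\le C\kappa$. By (15) and $\sum\sqrt{B_i}\le C$, all factors together add $O(\epsilon)$ to the slack and $O(\epsilon^{-3})$ to the trace. They use $O(\epsilon^{-1-4\gamma'})=o(L)$ layers.

Finally, apply the permutation in one layer and the scaling in $\lfloor L/4\rfloor$ equal steps. Remove the translation in equal steps over the remaining layers. The hidden values stay positive once the approximations are fine enough. Translations and scaling add $O(1/L)$ to the slack and $O(L)$ to the trace.

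In total, $\mathcal E(\theta)\le C\epsilon$ and the trace is at most $C(L+\epsilon^{-3})$. The latter is at most $S$ when $C_0$ and $S/L$ are large enough. ∎

### C.4 Proof of Corollary 2

The upper bound follows from Theorem 1, since $\gamma$ is arbitrary. Comparing it with the lower bound at $S=L^{3-\gamma}$ gives the last assertion.

Suppose that $\mathcal E(\theta)\le\epsilon=c\log^2L/L$. By (2), $\kappa_\ell\le\exp(C\sqrt{\epsilon L})\le\sqrt L$ for small $c$. Lemma 6(b) then gives $Jf_\theta(x_0)^{-1}Jf_\theta(x)=I+O(\epsilon\sqrt L)$. For large $L$, such networks cannot converge in $W^{1,\infty}$ to the non-affine map $f$. ∎

## Appendix D: The Infinite Depth Limit

### D.1 Proof of Theorem 5, Part 1

Fix $\beta>0$ and put $\epsilon=(\beta/S)^{1/3}$. Suppose that $\mathcal E(\theta)\le\epsilon$ along a subsequence. We must show that $3\Lambda(f)^{4/3}\le\beta^{1/3}$.

By degree theory, Theorem 3 applies with a fixed $r$. Fix a small $\eta$ and consider the transitions of Appendix B.2, with heights $M_i$. Below, $C$ is independent of $\eta$, and $o(1)$ refers to $L\to\infty$ with $\eta$ fixed.

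**Step 1: each transition has one direction.** By (11), $\sum\delta_\ell\le C/\eta^2$ on a transition. Its matrices $T_\ell$ therefore differ by left factors that are bounded, together with their inverses, in terms of $\eta$. Also $\kappa_\ell\to\infty$ on the transition. So there is a unit vector $u_i$ such that, in a basis of left singular vectors of $T_\ell$,
$$T_\ell/s_1=e_1u_i^T+o(1),\qquad s_2T_\ell^{-1}=u_i^\perp e_2^T+o(1),\tag{16}$$
where $s_1,s_2$ are the singular values of $T_\ell$.

Let $g_i^-$ and $g_i^+$ be the maps $g_\ell$ just before the transition and at its last layer. Put $\hat p_i=u_i\cdot g_i^-$. By (5), (6) and (16), $u_i\cdot g_\ell=\hat p_i+o(1)$ in $W^{1,\infty}$ throughout the transition. Since $g_i^-$ is bi-Lipschitz, a strip $\{|\hat p_i-t|\le\rho\}$ has measure at most $C\rho$. For the same reason, $\hat p_i(x_0)=0$ is at distance at least $1/C$ from both ends of the range of $\hat p_i$.

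Define $\hat q_i$ like $q_i$, using $\hat p_i$ and $f_\theta$. Choose the sign of $u_i$ that gives the smaller value of $\hat q_i$.

**Step 2: each transition is almost a shear.** For neuron $j$ in a layer $\ell$ of transition $i$, put
$$a_j=A_\ell^{-T}Q_{\ell-1}^TW_\ell^Te_j,\qquad v_j=V_\ell e_j .$$
Both have norm $O(\sqrt{\omega_j})$. By (4), the neuron adds $T_\ell^{-1}v_j\sigma(\pm\tilde\alpha_{\ell,j})$ to $g$, with the minus sign if it is active at $x_0$. Lemma 6(a) and (16) give
$$\tilde\alpha_{\ell,j}=\tilde\alpha_{\ell,j}(x_0)+s_1\big(a_{j1}\hat p_i+o(1)\sqrt{\omega_j}\big),\qquad T_\ell^{-1}v_j=s_2^{-1}\big(v_{j2}u_i^\perp+o(1)\sqrt{\omega_j}\big),$$
where the first error is in $W^{1,\infty}$.

The neurons that contribute at any given point have total mass at most $4\epsilon$, and $\kappa_\ell\le M_i/\epsilon$. So those with $|a_{j1}|\le\eta\sqrt{\omega_j}$ contribute at most $C\eta$ in total to $g$ and $Jg$ at each regular point. Discard them.

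For the others, $\tilde\alpha_{\ell,j}=s_1a_{j1}(\hat p_i-t_j+o(1))$ for some $t_j$. Discard also those with $t_j\notin[\min\hat p_i+\eta,\max\hat p_i-\eta]$. They contribute only where $\hat p_i$ is within $2\eta$ both of an end of its range and of $t_j$. Their total effect is thus at most $C\eta$ on $g$ at each point, and at most $C\eta\sum M_i\le C\eta$ on $Jg$ in $L^1$.

Call the remaining neurons *kept*. Fix two regular points at which $\hat p_i$ is within $\eta/2$ of its minimum and its maximum. Every kept neuron of transition $i$ is inactive at one of them, so these neurons have total mass at most $4\epsilon$. The coefficients $c_j=\kappa_\ell|a_{j1}|v_{j2}$ therefore satisfy $\sum_j|c_j|\le CM_i$. We obtain
$$g_i^+=g_i^-+u_i^\perp\sum_{j\text{ kept}}c_j\sigma(\pm(\hat p_i-t_j))+r_i,$$
with $\sup_x\sum_i|r_i(x)|\le C\eta$ and $\sum_i\mathbb E\|Jr_i\|\le C\eta$. For the last bound we used that the gate of a kept neuron is determined by the sign of $\hat p_i-t_j$ outside a strip of measure $o(1)$. By Corollary 4, the changes of $g$ between transitions obey the same bounds.

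**Step 3: a nearby coupling flow.** Start from $F_0=x-x_0$; this translation can be absorbed in the thresholds and in the final affine map. Given $F_{i-1}$, let $d_i=\|F_{i-1}-g_i^-\|_\infty$. Define $F_i$ by the shear of Step 2, with the thresholds moved to
$$t_j'=t_j-\operatorname{sign}(a_{j1})(d_i+\eta).$$
This shift ensures that
$$a_{j1}(p_i(x)-t_j')<0\ \Longrightarrow\ \text{neuron }j\text{ is inactive at }x.\tag{17}$$
Summing the errors at each point gives $d_i\le C\eta+C\sum_{i'<i}M_{i'}(d_{i'}+\eta)$. By (12) and Grönwall's inequality, $d_i\le C\eta$. The same bound holds for $\|F_n-g_L\|_\infty$.

The signs of $p_i-t_j'$ and $\hat p_i-t_j$ thus differ on a set of measure at most $C\eta$. The Jacobians $JF_i$ are bounded by (12), and a second application of Grönwall's inequality gives $\mathbb E\|JF_i-Jg_i^+\|\le C\eta$. For $f_\pi=f_\theta(x_0)+T_LF_n$, we conclude that
$$\|f_\pi-f_\theta\|_\infty\le C\eta,\qquad|q_i-\hat q_i|\le C\eta .\tag{18}$$

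**Step 4: the cost of squeezing.** Let $\ell$ lie in transition $i$. For a $2\times2$ matrix $X$ we have $X^{-1}u^\perp=(X^Tu)^\perp/\det X$. Lemma 6(c,d) and (16) then give
$$s_2^2\|G_\ell\|_F^2=|Jf_\theta(\nabla\hat p_i)^\perp|^2+o(1).$$
By Lemma 6(a), $\Delta\alpha_{\ell-1}/s_1=\xi\,\Delta\hat p_i+o(1)$ for a unit vector $\xi$. The activations are non-negative. Compare with a minimizer of $\hat p_i$ in the coordinates where $\xi>0$, and with a maximizer in the others. This gives
$$|\alpha_{\ell-1}|^2/s_1^2\ge|\xi_+|^2(\hat p_i-\min\hat p_i)^2+|\xi_-|^2(\max\hat p_i-\hat p_i)^2-o(1).$$
By the choice of the sign of $u_i$, we get $\tau_\ell\ge\kappa_\ell^2(\hat q_i-o(1))$.

Since $\kappa_0,\kappa_L\le C$, the variation of $\epsilon\kappa_\ell$ over the transition is at least $2(1-\eta)M_i-o(1)$. Put $Z=\sum_iM_i\sqrt{q_i}\le C$. Cauchy–Schwarz, (11) and (18) give
$$\sqrt{\beta K/\epsilon}=\epsilon\sqrt{KS}\ge\epsilon\sum_\ell\delta_\ell\sqrt{\tau_\ell}\ge2Z-C\sqrt\eta .\tag{19}$$

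**Step 5: the cost of the kept neurons.** We evaluate (1) at a regular point $x$. The singular values of $A_\ell(x)$ are at most the corresponding ones of $W_\ell$, and their squares differ by at most $\|N_\ell(x)\|_F^2$ in total. The derivative of $t-1-\log t$ is $O(\sqrt\epsilon)$ in the relevant range. Comparing $x$ and $x_0$ through $W_\ell$ gives $\sum_\ell\varphi(A_\ell(x))=K+O(\epsilon^{3/2})$.

Next,
$$\|N_\ell(x)\|_F^2=\|(I-D_\ell(x))W_\ell Q_{\ell-1}(x)\|_F^2+\|W_\ell(I-\Pi_{\ell-1}(x))\|_F^2 .$$
Charge neuron $j$ of layer $\ell$ with the squared norms of row $j$ of the first matrix and of column $j$ of $W_{\ell+1}(I-\Pi_\ell(x))$. These charges are disjoint parts of (1). Note that $V_\ell=YW_{\ell+1}$, where $Y=A_{\ell+1}^{-1}V_{\ell+1}D_{\ell+1}$ has norm at most $1+O(\sqrt\epsilon)$.

- If $j$ is inactive at $x$, then $\Pi_\ell(x)e_j=0$. By Lemma 6(d), its charge is at least $|a_j|^2+|v_j|^2-C\sqrt\epsilon\,\omega_j$.
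- If $j$ is active at $x$, then $\Pi_\ell(x)e_j=Q_\ell(x)A_\ell(x)^{-T}Q_{\ell-1}(x)^TW_\ell^Te_j$. The product of the first three factors is $W_\ell+O(\sqrt\epsilon)$, both at $x$ and at $x_0$. So $\Pi_\ell(x)e_j=Q_\ell a_j+O(\sqrt{\epsilon\omega_j})$. Applying $Y$ to the charged column shows that the charge is at least $|v_j-a_j|^2-C\sqrt\epsilon\,\omega_j$.

Average over an absolutely continuous $\nu$, and let $m$ be the probability that $j$ is inactive. Completing the squares in $v_{j1}$ and $a_{j2}$,
$$|a_j|^2+|v_j|^2-2(1-m)a_j\cdot v_j\ge m(2-m)(a_{j1}^2+v_{j2}^2)\ge2m(2-m)\frac{\epsilon|c_j|}{M_i}.$$
By (17), $m\ge m_{ij}$, and $m(2-m)$ is increasing on $[0,1]$. The kept neurons have total mass at most $C\epsilon/\eta$, so the errors sum to $o(\epsilon)$. Hence, uniformly in $\nu$,
$$1+o(1)\ge\frac K\epsilon+\sum_i\frac{B_i(\nu)}{M_i}.$$

**Step 6: conclusion.** If there is no transition, then $\Lambda(\pi)=0$. Otherwise, apply Cauchy–Schwarz to the last sum, take the supremum over $\nu$, and use (19):
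$$1+C\sqrt\eta\ge\frac{4Z^2}\beta+\frac{\Lambda(\pi)^2}Z\ge3\Big(\frac{\Lambda(\pi)^4}\beta\Big)^{1/3}.\tag{20}$$
The last step is the inequality of arithmetic and geometric means. Let $L\to\infty$ and then $\eta\to0$. By (18) the flows converge uniformly to $f$, so $3\Lambda(f)^{4/3}\le\beta^{1/3}$. ∎

### D.2 Proof of Theorem 5, Part 2

Fix a flow $\pi$ with $f_\pi(\Omega)\subset(0,\infty)^2$ and numbers $\beta'>\beta>27\Lambda(\pi)^4$. Put $\epsilon=(\beta'/S)^{1/3}$. For large $L$ we construct networks with
$$f_\theta\to f_\pi,\qquad\mathcal E(\theta)\le\epsilon,\qquad\operatorname{Tr}\Theta\le(\beta+o(1))\epsilon^{-3}\le S .$$
A diagonal argument over $\pi,\beta,\beta'$, together with Part 1, then proves the claim.

**Step 1: a design that is cheap at every point.** A *design* consists of heights $M_i>0$ and a splitting of each term $c_{ij}\sigma(t-t_{ij})$, modulo affine functions, into finitely many terms $c\,\sigma(\pm(t-t_{ij}))$. The coefficients $c$ have the sign of $c_{ij}$ and sum to it. Each new term also receives a tilt $h\in[0,1]$. With $Z=\sum_iM_i\sqrt{q_i}$, the cost of the design is
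$$\Gamma(x)=\frac{4Z^2}\beta+\sum_{\text{terms}}\frac{2|c|}{M_i}\big(1+h^2-2h\,\mathbf 1_{\text{term active at }x}\big).$$
This function is constant on each of the finitely many cells of positive measure determined by the signs of the $p_i-t_{ij}$. In the variables $1/M_i$ and $|c|/M_i$, the constraints are linear and $\Gamma$ is convex. So the vectors indexed by cells that dominate the cost of some design form a convex set.

Given $\nu$, orient each term so that its inactive side has mass $m_{ij}$, and take $h=1-m_{ij}$. Then
$$\int\Gamma\,d\nu=\frac{4Z^2}{\beta}+\sum_i\frac{B_i(\nu)}{M_i}.$$
The infimum of this over the heights is $3\beta^{-1/3}(\sum_iq_i^{1/4}B_i(\nu)^{1/2})^{4/3}<1$, by the equality cases in the inequalities used for (20).

Every probability vector on the cells comes from some $\nu$. By the separating hyperplane theorem, a single design therefore has $\Gamma<1$ on all cells. Fix such a design.

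**Step 2: the network.** Shrink $x$ to $\lambda x$, where $\lambda=L^{-2}$, in $\lfloor L/4\rfloor$ equal multiplicative steps. For the $i$-th shear, hold $Tg$ plus an offset, with
$$T=\lambda\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2})\,(u_i,u_i^\perp)^T .$$
At each layer, choose the offset so that both coordinates have minimum zero on $\Omega$. All biases are then $O(\lambda\epsilon^{-1/2})$, and their total cost is $o(\epsilon)$. At $\kappa=1$, changing $u_i$ is a rotation, for which $\varphi=0$.

Raise $\kappa$ to $M_i/\epsilon$ by a ramp with $a=2Z\sqrt{q_i}\,\epsilon^2/\beta$ and $a_0=\log^2L/L$. At the top, apply one residual move. For each term $c\,\sigma(\varsigma(t-t_{ij}))$, where $\varsigma=\pm1$ and $\varsigma'=\operatorname{sign}c$, use a neuron with incoming and outgoing weights
$$\sqrt{|c|/\kappa}\,(\varsigma,h\varsigma')\qquad\text{and}\qquad\sqrt{|c|/\kappa}\,(h\varsigma,\varsigma').$$
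With the appropriate bias, this neuron adds $(c\,u_i^\perp+O(\epsilon))\,\sigma(\varsigma(u_i\cdot g-t_{ij})+O(\epsilon))$ to $g$. The affine part of the shear takes one linear move with $W=I+O(\epsilon)$, for which $\varphi(W)=O(\epsilon^2)$. Then reverse the ramp.

Successively for $i=1,\dots,n$, move each threshold into its inactive side by an amount $o(1)$ that exceeds the error accumulated so far, including the $O(\epsilon)$ term above. A neuron is then active wherever its term in the design is active. The maps $g$ converge uniformly to the $F_i$, and their Jacobians converge boundedly almost everywhere.

The ramps use $o(L)$ layers. Still at scale $\lambda$, apply the final affine map: its orthogonal part in one layer, and its positive definite part in $\lfloor L/4\rfloor$ equal steps. Set the offset so that the layer holds $\lambda f_\theta$, which is positive for large $L$. Undo the scaling over the remaining layers.

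**Step 3: slack and trace.** The scalings and the final affine map add $O(\log^2L/L)=o(\epsilon)$ to the slack and $O(L)=o(\epsilon^{-3})$ to the trace.

A ramp step has $\varphi(W)=2\cosh\delta-2=(1+o(1))\delta^2$. By (15), the ramps cost at most
$$2\sum_i\frac{2Z\sqrt{q_i}\,\epsilon^2}\beta\cdot\frac{M_i}\epsilon+o(\epsilon)=\frac{4Z^2}\beta\,\epsilon+o(\epsilon).$$
By (14) and the choice of thresholds, the residual moves cost at most $\epsilon$ times the remaining part of $\Gamma(x)$, up to $o(\epsilon)$. Thus $\mathcal E(\theta,x)\le\epsilon(\Gamma(x)+o(1))$ almost everywhere, with a uniform error. The slack is locally constant at regular points, so $\mathcal E(\theta)\le\epsilon$ for large $L$.

On the ramps of the $i$-th shear, write $p=u_i\cdot g$. The activations have squared norm $\lambda^2(\kappa(p-\min p)^2+O(1/\kappa))$, and
$$\|G_\ell\|_F^2=\lambda^{-2}\big(\kappa\,|Jf_\theta(Jg)^{-1}u_i^\perp|^2+O(1/\kappa)\big).$$
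Consecutive values of $\kappa$ have ratio $1+o(1)$. By dominated convergence, $\tau_\ell\le(q_i+o(1))\kappa^2+C$. The finitely many layers at the tops contribute $O(\epsilon^{-2})$. By (15),
$$\operatorname{Tr}\Theta\le2\sum_iq_i\,\frac{M_i}\epsilon\cdot\frac\beta{2Z\sqrt{q_i}\,\epsilon^2}+o(\epsilon^{-3})\le(\beta+o(1))\epsilon^{-3}.$$
This completes the construction. ∎
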